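\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\renewcommand{\thealgo}{\Alph{algo}}

\title{A short proof for batch scheduling with a compatibility graph,\\ capacity two and two processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on identical batch machines when a batch holds one job or two compatible jobs and lasts as long as its longest job. The compatibility graph is arbitrary, the setup time is constant, and the processing times take two values. Bouakaz and Boudhar stated that the two-machine problem can be solved in $O(n^9)$ time. We obtain $O(n^4)$ from a single observation: among partitions into a given number of batches, one with the fewest long batches is best. The proof has no case analysis and gives $O(mn^4)$ for $m$ machines. A separate exchange argument lowers the two-machine bound to $O(n^3)$. We also show that the original algorithm, as printed, misses the optimum on an instance with five jobs.
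\end{abstract}

\noindent\textbf{Keywords:} batch machines, compatibility graph, two processing times, makespan, perfect matching

\section{Introduction}

Scheduling on batch machines involves two decisions: which jobs to group, and where to run each group. On several machines these decisions interact, since the grouping with the least total work may be hard to balance. The point of this note is that, with two processing times, they stop interacting once the number of groups is fixed.

We are given jobs $J_1,\dots,J_n$ with processing times $p_i\in\{p,q\}$, where $0<p<q$, and a graph $G=(V,E)$ whose vertices are the jobs. A \emph{batch} is a single job or a pair of adjacent jobs, and its duration is the largest processing time in it. A \emph{schedule} partitions the jobs into batches and distributes these over $m$ identical machines. Each machine runs its batches one at a time, without preemption, with a setup time $s\ge0$ between consecutive batches. The objective is the makespan $C_{max}$, the time at which the last batch ends. In the notation of \cite{BB}, this is the problem
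\[
Bm,max\,|\,G=(V,E),\ b=2,\ p_i\in\{p,q\},\ s\,|\,C_{max}.
\]

The main theorem of Bouakaz and Boudhar \cite[Theorem 3.5]{BB} states that the case $m=2$ is solved in $O(n^9)$ time by their Algorithm 6. We prove this complexity result under the same hypotheses, with a better bound and a different algorithm. The change of algorithm is necessary: as printed, their Algorithm 6 is not always optimal (Example \ref{ex}).

Section 2 recalls earlier work and the one result that we use without proof. Section 3.1 contains the whole proof of the main theorem. Sections 3.2 and 3.3 are supplements, on more machines and on a faster algorithm. Section 4 concludes.

\section{Literature review}

For one machine, Boudhar and Finke \cite{BF} solved the problem with capacity two and arbitrary processing times by weighted matching. Other capacities were studied for interval graphs by Finke, Jost, Queyranne and Seb\H{o} \cite{FJQS}, and in the language of bounded max-coloring by Bampis, Kononov, Lucarelli and Milis \cite{BKLM}.

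For several machines, the closest work is \cite{BB}, which contains the only earlier argument for the main theorem that we know of. It starts from a partition of least total work and examines the effect of trading long batches for short ones. This leads to several parity cases, four types of schedule and a comparison with sixteen subcases. We keep the correspondence between batches and matchings from \cite{BF,BB}, but our main proof compares only partitions with equally many batches. The weights and the three conditions in Section 3.3, and the idea that one extra batch suffices, come from \cite{BB}. We prove what we need of them afresh.

For fixed batches, what remains is parallel machine scheduling with two job lengths. Dynamic programming for a bounded number of lengths is classical (see Leung \cite{L}), and we use a plain version of it in Section 3.2. McCormick, Smallwood and Spieksma \cite{MSS} handle two lengths even with multiplicities written in binary, which is not needed here.

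Prescribing the size of a matching by dummy vertices is a standard device. So is decomposing the symmetric difference of two matchings into alternating paths and cycles. The only result we quote is Edmonds' weighted matching algorithm \cite{E}, with the running time due to Gabow and Lawler (see \cite[Chapter 11]{KV}):
\begin{quote}
In an edge-weighted graph with $v$ vertices, $O(v^3)$ time suffices to find a perfect matching of minimum weight or to decide that there is no perfect matching. The same bound holds for finding a matching of maximum weight.
\end{quote}
Arithmetic operations and comparisons are counted at unit cost.

\section{Complexity results}

We use the following terms.
\begin{itemize}
\item A job or batch is \emph{long} if it lasts $q$, and \emph{short} if it lasts $p$.
\item A \emph{batching} is a partition of the jobs into batches.
\item With $P=p+s$ and $Q=q+s$, the \emph{load} of a machine carrying $x$ long and $y$ short batches is $xQ+yP$.
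\end{itemize}
Idle time never helps, so we take the makespan of a schedule to be its largest load minus $s$.

\subsection{Case of two machines}

\begin{theorem}\label{main}
The problem $B2,max\,|\,G=(V,E),b=2,p_i\in\{p,q\},s\,|\,C_{max}$ can be solved in $O(n^4)$ time.
\end{theorem}

\begin{proof}
For each $N$ such that a batching with $N$ batches exists, let $\mathcal B_N$ be any such batching with the fewest long batches.

\emph{Some $\mathcal B_N$ is the batching of an optimal schedule.} Take an optimal schedule and let $N$ be its number of batches. List its batches with the long ones first, and list $\mathcal B_N$ in the same way. The second list has no more long batches than the first, so its $i$th batch lasts no longer than the $i$th batch of the first. For every $i$, put the $i$th batch of $\mathcal B_N$ in the place of the $i$th batch of the schedule. No load increases, so the new schedule is optimal.

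\emph{Finding $\mathcal B_N$.} For $\lceil n/2\rceil\le N\le n$, form a graph $H_N$ by adding to $G$ a set of $2N-n$ dummy vertices, each adjacent to all the jobs and to no other dummy. Give an edge weight $1$ if it contains a long job, and weight $0$ otherwise. A perfect matching of $H_N$ has $N$ edges, and erasing the dummies turns them into a batching with $N$ batches. Every such batching arises in this way, because it has exactly $2N-n$ single-job batches. The weight of the matching is the number of long batches. Hence one minimum weight perfect matching computation finds $\mathcal B_N$, or shows that it does not exist, in $O(n^3)$ time.

\emph{Scheduling $\mathcal B_N$.} Both loads are determined by the numbers of long and short batches on the first machine. Trying all $O(n^2)$ pairs of numbers gives a best schedule of $\mathcal B_N$.

There are at most $n$ values of $N$, so the best of these schedules, which is optimal, is found in $O(n^4)$ time.
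\end{proof}

The procedure is summarized in Algorithm \ref{A}.

\begin{algo}\label{A}
\emph{Input:} $G$, the $p_i$, and $s$. \emph{Result:} an optimal schedule.
\begin{enumerate}
\item For $N=\lceil n/2\rceil,\dots,n$, compute a minimum weight perfect matching of $H_N$, if there is one, and erase the dummies to obtain $\mathcal B_N$.
\item For each $\mathcal B_N$ obtained, find a best distribution of its batches over the machines.
\item Return the best schedule found.
\end{enumerate}
\end{algo}

\subsection{Case of several machines}

\begin{theorem}\label{many}
The problem $Bm,max\,|\,G=(V,E),b=2,p_i\in\{p,q\},s\,|\,C_{max}$ can be solved in $O(mn^4)$ time. Since one may assume $m\le n$, it is polynomial even when $m$ is part of the input.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{main}, only the scheduling of $\mathcal B_N$ used $m=2$. For $0\le x,y\le n$, let $F_j(x,y)$ be the least possible largest load when $x$ long and $y$ short batches are placed on $j$ machines. Then $F_1(x,y)=xQ+yP$, and choosing the content of the last machine gives
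\[
F_j(x,y)=\min_{0\le u\le x,\ 0\le v\le y}\ \max\{uQ+vP,\ F_{j-1}(x-u,y-v)\}.
\]
Compute this table once for $j\le m$, in $O(mn^4)$ time, and store the minimizers. They give a best distribution of every $\mathcal B_N$ in Step 2 of Algorithm \ref{A}.
\end{proof}

\subsection{A faster algorithm for two machines}

We now show that, for $m=2$, only two batchings need to be examined. This also establishes the optimality test used in \cite{BB}.

Identify a matching $M$ of $G$ with the batching made of its edges and its uncovered jobs. Give each edge the weight $\alpha(J_iJ_j)=\min\{p_i,p_j\}+s$. Merging two single-job batches saves exactly this much load, so the total load of $M$ is $\sum_i(p_i+s)-\alpha(M)$. Fix the following notation.
\begin{itemize}
\item $M$ is any matching of maximum $\alpha$-weight, and hence of least total load.
\item $\sigma$ is a best two-machine schedule of the batches of $M$.
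\item $N_0$ is the number of batches of $M$.
\item $n_{pq}$ is the number of edges of $M$ that join a short job to a long job.
\end{itemize}

\begin{theorem}\label{fast}
Let $m=2$. If $\sigma$ is not optimal, then some optimal schedule has $N_0+1$ batches, and
\begin{equation}\label{test}
q\le 2p+s,\qquad N_0\text{ is odd},\qquad n_{pq}\ge2.
\end{equation}
\end{theorem}

\begin{proof}
Choose an optimal schedule $\sigma^*$ whose matching $M^*$ minimizes $|M\triangle M^*|$. Since $\sigma$ is not optimal, $M^*\ne M$. Let $\sigma^*$ have $L$ long and $S$ short batches.

Let $D$ be any component of $M\triangle M^*$. It is an alternating path or cycle, and its vertex set is a union of batches in both batchings. Say that passing from $M^*$ to $M^*\triangle D$ raises the number of long batches by $x$ and lowers the number of short batches by $y$, where $x$ and $y$ are integers of any sign. Passing from $M$ to $M\triangle D$ has the opposite effect and cannot lower the total load. Also, the size of the matching changes by at most one. Thus
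\begin{equation}\label{xy}
xQ\le yP,\qquad |x-y|\le1.
\end{equation}
By the choice of $\sigma^*$, the batching $M^*\triangle D$ belongs to no optimal schedule. Loads depend only on the numbers of long and short batches, so:
\begin{quote}
$(*)$ It is impossible to change the numbers of long and short batches of $\sigma^*$ by $+x$ and $-y$ without increasing the load of some machine.
\end{quote}

Suppose that $x\le0$. There are at least $L$ long jobs, so every batching has at least $L/2$ long batches. Hence $|x|\le L/2$, and we can remove $|x|$ long batches from a single machine. If $y<0$, add $|y|$ short batches to that machine; otherwise remove any $y$ short batches. By \eqref{xy} no load increases, contrary to $(*)$.

So $x\ge1$, and \eqref{xy} together with $Q>P$ yields
\begin{equation}\label{one}
y=x+1,\qquad x(Q-P)\le P.
\end{equation}
Each machine of $\sigma^*$ has at most $x$ short batches, since otherwise replacing $y$ of them by $x$ long ones would contradict $(*)$. Therefore $y>S/2$. This holds for every component. Switching all the components lowers the number of short batches by the sum of their values $y$, so that sum is at most $S$. It follows that $D$ is the only component. Thus $M=M^*\triangle D$, and $\sigma^*$ has $N_0+1$ batches.

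It remains to check \eqref{test}. First, \eqref{one} gives $Q\le2P$, that is, $q\le2p+s$.

Next, suppose that $N_0=2h$. Some machine of $\sigma^*$ has at least $h+1$ batches, at most $x$ of them short. Its load is at least
\[
(h+1)Q-x(Q-P)\ \ge\ (h+1)Q-P\ >\ hQ.
\]
But putting $h$ batches of $M$ on each machine gives loads at most $hQ$, contradicting the optimality of $\sigma^*$.

Finally, $|M|=|M^*|+1$, so $D$ is a path whose end edges lie in $M$. Hence $M$ covers every job that $M^*$ covers. Let $M$ have $r$ edges joining two long jobs. As $M^*$ has $x$ fewer long batches, it has $r+x$ such edges. Counting covered long jobs gives $2r+n_{pq}\ge2(r+x)$, so $n_{pq}\ge2$.
\end{proof}

\begin{algo}\label{B}
\emph{Input:} $G$, the $p_i$, and $s$. \emph{Result:} an optimal two-machine schedule.
\begin{enumerate}
\item Compute $M$ and $\sigma$. If one of the conditions \eqref{test} fails, return $\sigma$.
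\item Otherwise compute $\mathcal B_{N_0+1}$ and a best schedule of it. Return the better of this schedule and $\sigma$.
\end{enumerate}
\end{algo}

The batching in Step 2 exists, because $M$ then has an edge that can be split. Algorithm \ref{B} is correct by Theorem \ref{fast} and the replacement argument in the proof of Theorem \ref{main}. It solves at most two weighted matching problems, on at most $2n$ vertices each, and so takes $O(n^3)$ time.

The next example shows that Step 2 cannot be dropped, and that Algorithm 6 of \cite{BB} can miss the optimum.

\begin{example}\label{ex}
Let $G$ consist of the path $J_1J_2J_3J_4$ and an isolated vertex $J_5$. Take $(p_1,\dots,p_5)=(2,3,3,2,3)$ and $s=1$. The edges have $\alpha$-weights $3,4,3$, so $M=\{J_1J_2,J_3J_4\}$. There are three long batches, and $\sigma$ has makespan $7$. However, running $\{J_2,J_3\},\{J_1\}$ on one machine and $\{J_5\},\{J_4\}$ on the other gives makespan $6$.

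Algorithm 6 of \cite{BB} starts from $\sigma$. To form another candidate, it selects two edges that each join two long jobs, schedules the remaining jobs, and adds $q$ to the resulting makespan. Here $J_2J_3$ is the only such edge. If the two selected edges must differ, there is no candidate. If they may coincide, the remaining jobs $J_1,J_4,J_5$ are pairwise incompatible and need makespan $5$, so the candidate has value $8$. Under either reading the algorithm returns $\sigma$, which is not optimal.
\end{example}

\section{Conclusion}

With capacity two and two processing times, it is enough to try each number of batches and to minimize the number of long ones by a perfect matching. This proves polynomiality for every compatibility graph and any number of identical machines. On two machines, two matchings suffice. The argument rests on the fact that two sorted lists of equal length with entries in $\{p,q\}$ are comparable term by term. This fails for three values, as $(3,1)$ and $(2,2)$ show, and we leave that case untreated.

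\end{document}
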